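# Gaussian Signaling to a Minimum-Error Receiver: Generic Collapse of Deterministic Nash Equilibria, and Capacity by Randomization under Bounded Misalignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$-ary signaling in white Gaussian noise when the receiver minimizes the error probability, with a fixed tie-breaking rule, and the transmitter has its own costs for the different errors. For Lebesgue-almost every choice of these costs, every deterministic Nash equilibrium uses collinear signals, in every dimension. An arbitrarily small generic misalignment therefore excludes reliable deterministic equilibria at every positive rate. Private randomization removes this loss. Suppose that the transmitter prefers correct decisions, that its error costs and the receiver's priors have bounded ratios, and that each signal obeys an energy constraint. Then, at every rate below the Shannon capacity and every sufficiently large blocklength $n$, there is an exact Nash equilibrium with exponentially small error probability. Its transmitter uses a number of random bits that is polylogarithmic in $n$.

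## 1. INTRODUCTION

Signal sets are usually designed as if both ends of a link agreed on the cost of each error. When they do not, and the transmitter cannot commit, a code is credible only if every codeword is a best response to the decoder. It is natural to ask how much of classical signal design survives this requirement.

Sarıtaş, Gezici and Yüksel [1] answered the question for two hypotheses. They showed that the informative Nash equilibrium withstands small changes in costs and priors, also for vector signals, and they proposed the $M$-ary game as a further problem. We show that this robustness fails from three hypotheses on. We also determine the resulting reliable rates, with and without randomization.

### 1.1 Notation

The standard normal density and tail are $\varphi$ and $\mathcal Q$. For $T\subseteq\{1,\dots,n\}$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $\mathbf 1_T$ is the indicator vector of $T$. A *sign change* is a diagonal matrix $g$ with diagonal entries $\pm1$, and $\operatorname{supp}g$ is the set of coordinates that it negates. Rates are in nats.

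### 1.2 Preliminaries

The hypotheses are
$$\mathcal H_i:\ Y=S_i+N,\qquad i=1,\dots,M,\qquad N\sim\mathcal N(0,I_n).$$
The transmitter and the receiver have positive priors $\pi_i^t$ and $\pi_i$, respectively. A *deterministic* transmitter chooses points $S_i=s_i$. A *randomized* transmitter chooses the law of each $S_i$, and the receiver does not observe its random choices. Unless stated otherwise, we impose the peak constraint $\|S_i\|^2\le E$, with $E>0$.

For a decision rule $\delta$, let $q_j(s)=\Pr(\delta(s+N)=j)$. The receiver minimizes
$$P_e=1-\sum_i\pi_i\,\mathbb E\,q_i(S_i).$$
The transmitter pays $C^t_{ji}$ for decision $j$ under $\mathcal H_i$. With $c_{ji}=C^t_{ji}-C^t_{ii}$, its Bayes risk is, up to a constant,
$$r^t=\sum_i\pi_i^t\,\mathbb E J_i(S_i),\qquad J_i(s)=\sum_{j\ne i}c_{ji}\,q_j(s).$$

At a *Nash equilibrium* each policy is optimal against the other. Under the peak constraint, this means that $\delta$ is a maximum a posteriori (MAP) rule and that each $S_i$ is supported on minimizers of $J_i$ over the ball $\|s\|^2\le E$. At a *Stackelberg equilibrium* the transmitter commits first, anticipating the receiver's response.

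Against deterministic signals, a MAP rule maximizes
$$\ell_j(y)=\langle y,s_j\rangle-\tfrac12\|s_j\|^2+\ln\pi_j .$$
Ties go to the smallest index. This convention matters only if two hypotheses have both the same signal and the same receiver prior.

For $\kappa\ge1$, a game is **$\kappa$-aligned** if
$$\kappa^{-1}\le c_{ji}\le\kappa\quad\text{and}\quad\pi_i\le\kappa\pi_j\qquad\text{for all }i\ne j.$$

### 1.3 Two Motivating Setups

**Subjective priors.** All $c_{ji}$ with $j\neq i$ equal one, and only the priors differ.

**Unequal error costs.** The costs $c_{ji}$, $j\neq i$, are drawn from a joint density on $(1-\epsilon,1+\epsilon)^{M(M-1)}$, where $0<\epsilon<1$, and are then fixed. Both players want correct decisions, but the transmitter dislikes some confusions slightly more than others.

### 1.4 Related Literature

Crawford and Sobel [2] showed that a biased sender must withhold information. The results of [1] were followed by robustness results for quadratic signaling under prior mismatch [3], and by conditions under which a committed sender with a finite source randomizes [4]. In a cheap-talk model with finitely many noiseless messages, Förster and Riedel [5] show that informative equilibria survive a small bias.

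The closest work on exact equilibrium codes is by Hernández and von Stengel [6]. For discrete channels, and players who gain only from correct decoding, they prove that receiver-optimal codes are equilibria. Their sender does not distinguish between wrong decisions, and that distinction drives our results. Le Treust and Tomala [7] characterize the limiting distortions of *approximate* equilibria in source–channel coding, and conjecture the same limit for exact equilibria. Their model differs from ours, and we do not address that conjecture.

Demichelis and Ritzberger [8] relate the fragility of an equilibrium component to the vanishing of its Euler characteristic. That idea is the background to Section 4, where equilibria come in rotation orbits. Our statement there is global: it concerns all deterministic equilibria, not only those near a given component. Section 5 uses Shannon's random spherical codes [9], the minimum weight of Reed–Muller codes [10], and the pairwise independence of linear forms.

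### 1.5 Contributions

(i) For almost all transmitter costs, every deterministic Nash equilibrium is collinear, under either a peak or an average constraint (Theorem 4.1). For $M=3$ and the peak constraint, an explicit cyclic bias suffices (Theorem 4.2).

(ii) For $E=nP$, any fixed $\kappa$, and large $n$, every $\kappa$-aligned game has an exact and reliable randomized equilibrium at any fixed rate below $\frac12\ln(1+P)$ (Theorem 5.1).

For generic $\kappa$-aligned games, the capacity in exact Nash equilibrium is therefore zero with deterministic transmitters, and equals the Shannon capacity with randomized ones.

Sections 2 and 3 give two elementary benchmarks. Sections 4 and 5 contain the main results, and Section 6 concludes.

## 2. TEAM THEORETIC ANALYSIS

Let $P_e^*$ be the least error probability over feasible signals and decision rules. The following observation is the Gaussian version of a result in [6].

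**Theorem 2.1.** *If $c_{ji}=1$ for all $j\ne i$, then signals attaining $P_e^*$ and their MAP rule form a Nash equilibrium, for every $\pi^t$.*

*Proof.* Here $J_i=1-q_i$. A profitable deviation under $\mathcal H_i$ would increase $q_i$ and bring $P_e$ below $P_e^*$. ∎

## 3. STACKELBERG GAME ANALYSIS

**Theorem 3.1.** *Suppose that $0<\rho_-\le\pi_i^tc_{ji}/\pi_i\le\rho_+$ for all $j\ne i$. Every Stackelberg equilibrium satisfies $P_e\le(\rho_+/\rho_-)P_e^*$.*

*Proof.* Every pair of policies satisfies $\rho_-P_e\le r^t\le\rho_+P_e$. Committing to signals that attain $P_e^*$ guarantees $r^t\le\rho_+P_e^*$. ∎

**Remark 3.1.** The Stackelberg error probability is thus continuous at the team setup. In particular, for a fixed game of the present form, the switch to a non-informative equilibrium discussed in [1] cannot be caused by arbitrarily small perturbations.

## 4. NASH GAME ANALYSIS: DETERMINISTIC TRANSMITTERS

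### 4.1 Equilibrium Solutions

**Theorem 4.1.** *Fix $M$, the priors, and either the peak constraint or the average constraint $\sum_i\pi_i^t\|s_i\|^2\le E$. There is a Lebesgue-null set $\mathcal Z\subset\mathbb R^{M(M-1)}$ with the following property. If $c\notin\mathcal Z$, then in every dimension $n$, the signals of every deterministic Nash equilibrium either all coincide or lie on one line through the origin.*

*Moreover, the costs that admit an equilibrium whose signals have affine dimension $r\ge2$ form a set of Hausdorff dimension at most $M(M-1)-r(r-1)/2$.*

We first show that varying the costs can push a signal in any relevant direction.

**Lemma 4.1.** *Let $\delta$ maximize $\ell_j$ over a set $A$ of hypotheses with distinct signals, and let $V=\operatorname{span}\{s_j-s_k:j,k\in A\}$. For every $s$ and every nonzero $v\in V$,*
$$\sum_{j\in A}\langle v,s_j\rangle\langle v,\nabla q_j(s)\rangle>0. \tag{1}$$
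*The vectors $\nabla q_j(s)$ span $V$, even if one of them is omitted.*

*Proof.* Since $\nabla q_j(s)=\mathbb E[N\,\mathbf 1_{\{\delta(s+N)=j\}}]$, the sum in (1) equals $\mathbb E[\langle v,N\rangle\langle v,s_{\delta(s+N)}\rangle]$. Condition on the component of $N$ orthogonal to $v$. The second factor is the slope of the convex function $\max_{j\in A}\ell_j$ along $v$. It is a nondecreasing, nonconstant function of $\langle v,N\rangle$, so the expectation is positive.

Each $q_j$ is constant along $V^\perp$, so its gradient lies in $V$. By (1), no nonzero vector of $V$ is orthogonal to all the gradients. Finally, the gradients sum to zero. ∎

*Proof of Theorem 4.1.* Take an equilibrium. Let $A$ be the set of decisions whose regions have positive measure. Their signals are distinct, by the tie convention. Define $V$ as in Lemma 4.1, and let $r=\dim V$.

Every signal lies in the affine hull of $\{s_j:j\in A\}$. Otherwise, moving $y$ far enough in a suitable direction orthogonal to $V$ would make its score exceed all $\ell_j$, $j\in A$, on an open set. Hence $r$ is the affine dimension of the whole signal set.

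Assume $r\ge1$. Write $s_i=w+x_i$ with $w\perp V$ and $x_i\in V$, and identify $V$ with $\mathbb R^r$. The rule $\delta$ is the MAP rule of $(x_j)_{j\in A}$, applied to the projection of $y$ on $V$.

Let $\Omega\subset(\mathbb R^r)^M$ be the open set on which the points $x_j$, $j\in A$, are distinct and affinely span $\mathbb R^r$. For $x\in\Omega$, take the MAP rule of these points and define
$$F_x:\mathbb R^{M(M-1)}\to(\mathbb R^r)^M,\qquad F_xc=\Big(\pi_i^t\sum_{j\ne i}c_{ji}\nabla q_j(x_i)\Big)_{i=1}^M .$$
This is the gradient of the transmitter's risk with the rule held fixed. It has three properties.

- The linear map $F_x$ is onto, by Lemma 4.1.
- It is locally Lipschitz in $x$. Each decision region is an intersection of finitely many half-spaces with nonzero normals. The Gaussian integral of $\|N\|$ over the symmetric difference of two nearby half-spaces is at most a constant times the change in their parameters.
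- Translating all the points leaves $F_x$ unchanged, and $F_{Ox}=OF_x$ for $O\in O(r)$.

There are two cases.

1. *$w=0$.* Let $X\subset\Omega$ be the manifold of feasible configurations with the same tight constraints as $x$. Optimality requires $F_xc$ to be orthogonal to the tangent space of $X$ at $x$. Since $F_x$ is onto, this confines $c$ to a subspace $\mathcal L(x)$ of codimension $\dim X$.

   We have $\mathcal L(Ox)=\mathcal L(x)$. The compact group $O(r)$ acts freely on $X$, so the quotient is a manifold of dimension $\dim X-r(r-1)/2$. Locally on this quotient, $\mathcal L$ has a Lipschitz basis. Therefore $\bigcup_{x\in X}\mathcal L(x)$ is covered by countably many Lipschitz images of Euclidean sets of dimension
   $$\Big(\dim X-\frac{r(r-1)}2\Big)+\big(M(M-1)-\dim X\big)=M(M-1)-\frac{r(r-1)}2 .$$

2. *$w\ne0$.* Against $\delta$, the signals $x_i$ give the same risk as the $s_i$, and they make every constraint slack. Hence $F_xc=0$. The kernel of $F_x$ has codimension $rM$ and is invariant under rigid motions, which act freely and properly on $\Omega$. The same count gives dimension at most $M(M-1)-r(r+1)/2$.

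There are finitely many choices of $A$, of $r\le M-1$, and of tight constraints, and the sets constructed above do not involve $n$. Each is null, except possibly when $w=0$ and $r=1$. Let $\mathcal Z$ be the union of all the others. ∎

**Corollary 4.1.** *Under the peak constraint, if $c\notin\mathcal Z$, every deterministic Nash equilibrium satisfies*
$$1-P_e\le(1+\sqrt E)\max_i\pi_i .$$

*Proof.* The case of coinciding signals is immediate. Otherwise the problem is scalar, with signals in $[-\sqrt E,\sqrt E]$, and
$$1-P_e=\int\max_i\pi_i\varphi(y-s_i)\,dy\le\big(1+2\sqrt E\,\varphi(0)\big)\max_i\pi_i .\qquad∎$$

For three hypotheses, the obstruction has an explicit form.

**Theorem 4.2.** *Let $M=3$, with the peak constraint and indices modulo 3. If $c_{i+1,i}>c_{i-1,i}$ for every $i$, then every deterministic Nash equilibrium is collinear.*

*Proof.* Suppose that the signals form a triangle. By Lemma 4.1, the vectors $v_i^\pm=\nabla q_{i\pm1}(s_i)$ are a basis of the plane $V$. Optimality gives
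$$c_{i+1,i}v_i^++c_{i-1,i}v_i^-=-\lambda_is_i,\qquad\lambda_i\ge0 .$$
The left side is nonzero, so $\lambda_i>0$ and $s_i\in V$. Write $\wedge$ for the determinant in $V$. Since $\nabla q_i(s_i)=-v_i^+-v_i^-$,
$$\lambda_i\,s_i\wedge\nabla q_i(s_i)=(c_{i+1,i}-c_{i-1,i})\,v_i^+\wedge v_i^- .$$

By (1), the matrix $\sum_\pm(s_{i\pm1}-s_i)(v_i^\pm)^T$ has a positive quadratic form on $V$, and hence a positive determinant. So $v_i^+\wedge v_i^-$ has the sign of $(s_{i+1}-s_i)\wedge(s_{i-1}-s_i)$, which does not depend on $i$. It follows that
$$\sum_i\pi_i\,s_i\wedge\nabla q_i(s_i)\ne0 .$$
A small rotation of all the signals, with $\delta$ fixed, then decreases $P_e$. This is impossible, because $\delta$ is optimal and the MAP error probability is invariant under rotations. ∎

### 4.2 Continuity and Robustness to Perturbations around the Team Setup

Costs outside $\mathcal Z$ come arbitrarily close to the team costs. Hence no non-collinear team solution is robust among deterministic policies. For $M\ge3$ this includes the regular simplex, which is optimal for equal priors when $n\ge M-1$ [11]. Two signals are always collinear, which is why the phenomenon does not appear in [1].

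**Remark 4.1.** An approximate form of the conclusion persists when the model is perturbed. Fix $n$, the peak constraint, distinct priors $\pi_i$, costs $c\notin\mathcal Z$, and $\eta>0$. After sufficiently small changes to the noise covariance, the priors, and the costs of both players, all deterministic equilibria remain within $\eta$ of a collinear signal set.

Otherwise, along a sequence of counterexamples, the signals would converge and the decision rules would converge weak-$*$. The Gaussian densities would converge in $L^1$, so the limit would be a non-collinear equilibrium of the original game. With distinct priors no tie convention is needed, so this contradicts Theorem 4.1.

### 4.3 Application to the Motivating Examples

With subjective priors alone, Theorem 2.1 shows that nothing is lost. With unequal error costs, $c\notin\mathcal Z$ almost surely, however small $\epsilon$ is. For uniform receiver priors, $E=nP$ and $M=\lceil e^{nR}\rceil$, every deterministic equilibrium then decodes correctly with probability at most $(1+\sqrt{nP})e^{-nR}$.

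## 5. NASH GAME ANALYSIS: RANDOMIZED TRANSMITTERS

**Theorem 5.1.** *Let $P>0$, $\kappa\ge1$ and $0<R<\frac12\ln(1+P)$. There are constants $\gamma_*>0$, $k_*$ and $n_0$ such that the following holds for $n\ge n_0$.*

*Every $\kappa$-aligned game with $M=\lceil e^{nR}\rceil$ and peak constraint $E=nP$ has a Nash equilibrium in which each hypothesis is decoded incorrectly with probability at most $e^{-\gamma_*n}$. Under $\mathcal H_i$ the transmitter sends $ga_i$, where $a_i$ is a fixed vector and $g$ is uniform on a group $G$ of sign changes with $\log_2|G|\le(\ln n)^{k_*}$.*

The proof groups the hypotheses into clusters, each with one *hub* and polynomially many *satellites*. The hubs form a good channel code. Each satellite lies near the spherical midpoint of its hub's signal and one mirror image of that signal. Confusions between a hub and its satellites are rare, but they dominate all other errors, and they can be balanced exactly.

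All estimates below are for large $n$ and are uniform over $\kappa$-aligned games.

### 5.1 Construction of the Code

For a codeword $x$, write $e(T)=\|x_T\|^2$.

**Lemma 5.1.** *There are $b>0$ and an integer $K$, depending only on $P$ and $R$, with the following property. Let $\varepsilon=2^{-h}$ with $h\ge3$ an integer. There is $c_0>0$ such that, for large $n$ divisible by $K/\varepsilon$, there exist a group $G\ni-I$ of sign changes with $\ln|G|=O(\ln^hn)$ and $M$ codewords of norm $\sqrt E$. Each codeword $x$ has $c_0\le|x_l|\le1/c_0$ for all $l$, and satisfies (A)–(C).*

**(A)** *With probability at least $1-e^{-bn}$, we have $\langle a+N,a-a'\rangle\ge bn$ simultaneously for all $a$ within $b\sqrt n$ of $x$ and all $a'$ within $b\sqrt n$ of the $G$-orbit of another codeword.*

**(B)** *$e(\operatorname{supp}g)\ge\varepsilon E-n^{2/3}$ for every $g\in G\setminus\{I\}$.*

**(C)** *Let $n^{20}\le L\le3n^{20}$, and let $(p_1,\dots,p_L)$ be a probability vector with all $p_j\le n^{-19}$. There are $g_1,\dots,g_L\in G$ whose supports $T_j$ satisfy*
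$$e(T_j)=\varepsilon E,\qquad e(T_j\cap T_k)\le\varepsilon^2E+n^{2/3}\quad(j\ne k).$$
*For every $u\in\mathbb R^n$, the numbers $\bar u_j=\langle u,\mathbf 1_{T_j}-\varepsilon\mathbf 1\rangle$ satisfy*
$$\Big|\sum_jp_j\bar u_j\Big|\le n^{-6}\|u\|,\qquad\sum_jp_j\bar u_j^2\le\|u\|^2, \tag{2}$$
$$\sum_jp_j\bar u_j^2\ge\frac{c_0}n\|u\|^2\qquad\text{if }\langle u,\mathbf 1\rangle=0. \tag{3}$$

*Proof.* **Step 1: separation.** Fix any group $G$ of sign changes with $\ln|G|=o(n)$. Draw $\xi_1,\dots,\xi_{2M}$ independently and uniformly from the sphere of radius $\sqrt E$. Choose $t>0$ so small that $\rho=(1-2t)\sqrt{P/(1+P+t)}$ is positive and satisfies $-\frac12\ln(1-\rho^2)>R$.

Except with exponentially small probability, $Y=\xi_i+N$ satisfies $\|Y\|^2\le n(1+P+t)$ and $\langle Y,\xi_i\rangle\ge(1-t)E$. Given such a $Y$, the spherical cap estimate gives
$$\Pr\big(\langle Y,g\xi_j\rangle\ge(1-2t)E\big)\le(1-\rho^2)^{n/2}e^{o(n)}\qquad(j\ne i,\ g\in G).$$
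By the union bound, $\langle Y,\xi_i-g\xi_j\rangle\ge tE$ for all $j\ne i$ and all $g$, except with exponentially small probability.

Moving $\xi_i$ and $g\xi_j$ by at most $2b\sqrt n$ changes $\langle \xi_i+N,\xi_i-g\xi_j\rangle$ by $O(bn)$. Take $b$ small. By Markov's inequality, each $\xi_i$ has property (A), with radius $2b\sqrt n$, with probability $1-o(1)$.

**Step 2: quantization.** Choose $K\ge2$ and positive integers $m_1\le\dots\le m_K$, with mean $\bar m$, as follows. The uniform law on the numbers $\sqrt{Pm_k/\bar m}$ should be within $b/2$ of the law of $|\mathcal N(0,P)|$ in quadratic Wasserstein distance.

Sort the coordinates of a vector $\xi=\xi_i$ by magnitude into $K$ equal classes. Replace the magnitudes in class $k$ by $\sqrt{Pm_k/\bar m}$, keeping the signs. The resulting vector $x$ has norm $\sqrt E$. By the law of large numbers, $\|x-\xi\|\le b\sqrt n$ with probability $1-o(1)$.

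**Step 3: the group.** Let $\mathbb F$ be the field with $2^h$ elements, and let $D=\lceil(K+60)\ln n\rceil$. Independently of the $\xi_i$, give each coordinate $l$ an independent uniform label $v_l\in\mathbb F^D\cong\mathbb F_2^{hD}$. Let $G$ consist of the sign changes with entries $(-1)^{f(v_l)}$, where $f$ is a Boolean polynomial of degree at most $h$. Then $-I\in G$ and $\ln|G|=O(\ln^hn)$.

A nonzero Boolean function of degree at most $h$ equals one on at least a fraction $2^{-h}$ of its domain [10]. For fixed $x$, Hoeffding's inequality and a union bound over $f$ give (B) with probability $1-o(1)$.

For each hyperplane $H$ through the origin of $\mathbb F^D$, form the set $\{l:v_l\in H\}$. Call this family the *pool*. It has at least $n^{K+60}$ members. Each is the support of an element of $G$, since the indicator of $H$ is a product of $h$ affine Boolean functions.

Each member of the pool contains the coordinates independently with probability $\varepsilon$, and the members are pairwise independent. By Hoeffding's inequality, all pairs satisfy the overlap bound in (C) with probability $1-o(1)$.

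**Step 4: the sets $T_j$.** Let $\mathbf e_k$ be the unit vectors of $\mathbb R^K$. Define a law $\nu$ on sets $T$ in two stages. First draw $z$ uniformly from
$$\{\pm(m_1\mathbf e_k-m_k\mathbf e_1):2\le k\le K\}.$$
Then draw $T$ uniformly among the sets of *composition $z$*, meaning those with $\varepsilon n/K+z_k$ elements in class $k$. Every such set has $e(T)=\varepsilon E$. Under $\nu$, each coordinate belongs to $T$ with probability exactly $\varepsilon$.

Write $u=u'+u''$, where $u''$ equals a constant $\mu_k$ on class $k$ and $u'$ sums to zero on each class. The variance formula for sampling without replacement gives
$$\mathbb E_\nu\langle u,\mathbf 1_T-\varepsilon\mathbf 1\rangle^2=\big(\varepsilon(1-\varepsilon)+o(1)\big)\|u'\|^2+\mathbb E\langle z,\mu\rangle^2 . \tag{4}$$
The last term is a fixed quadratic form that vanishes only on multiples of $(m_k)$. It is therefore positive definite on $\{\sum_k\mu_k=0\}$. Also $\|\mu\|^2=K\|u''\|^2/n$. Thus (4) is at most $\|u\|^2/2$. For a small enough $c_0$, it is at least $2c_0\|u\|^2/n$ when $\langle u,\mathbf 1\rangle=0$.

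A member of the pool has a given composition $z$ with probability at least a constant times $n^{-K/2}$. By pairwise independence and Chebyshev's inequality, the following hold for every $z$ with probability $1-o(1)$:

- at least $n^{50}$ members have composition $z$;
- for all $l,l'$, possibly equal, the fraction of these members that contain $l$ and $l'$ is within $n^{-7}$ of its value for a uniform set of composition $z$.

Fix such a pool. Given $p$, draw $T_1,\dots,T_L$ independently, each time choosing $z$ uniformly and then a uniform member of composition $z$. They are distinct with probability $1-o(1)$.

Since $\sum_jp_j^2\le n^{-19}$, Chebyshev's inequality shows that, with probability $1-o(1)$, all sums $\sum_jp_j\mathbf 1_{\{l,l'\in T_j\}}$ are within $2n^{-7}$ of $\nu(l,l'\in T)$. The mean of $\mathbf 1_T-\varepsilon\mathbf 1$ is then reproduced to within $2n^{-13/2}$ in norm. Its second-moment matrix is reproduced to within $6n^{-6}$ in operator norm. This proves (2) and (3).

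**Step 5: expurgation.** Each of the $2M$ indices meets the requirements of Steps 1–4 with probability $1-o(1)$. In some realization at least $M$ indices meet them all. Keep $M$ of the corresponding quantized vectors. ∎

Put
$$\beta=\sqrt{1-\varepsilon},\qquad d^2=2(1-\beta)E=\big(\varepsilon+(1-\beta)^2\big)E\le(\varepsilon+\varepsilon^2)E .$$
Fix $\varepsilon\le1/8$ so small that $d\le b\sqrt n/2$ and $d^2/8\le bn/2$.

We may assume that $K/\varepsilon$ divides $n$. Otherwise we leave a bounded number of coordinates unused. The MAP rule ignores them, so the transmitter cannot gain from them. The power and rate per used coordinate change by $O(1/n)$, which affects none of the estimates.

**Clusters.** Partition the hypotheses into clusters of sizes $L+1$ with $n^{20}\le L\le3n^{20}$, and give each cluster its own codeword $x$. Within a cluster, index the hub by $0$ and the satellites by $1,\dots,L$. Let $\tau_j=\ln(\pi_0/(2\pi_j))$. For $|t|\le1$ define
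$$\beta(t)=\sqrt{1-\varepsilon-t/E},\qquad\Delta(t)=\sqrt{2E(1-\beta(t))},$$
$$\psi_j(t)=\frac{c_{j0}}{\beta(t)\Delta(t)}\,\varphi\Big(\frac{\Delta(t)}2+\frac{\tau_j}{\Delta(t)}\Big).$$
Set $\Psi=\sum_j\psi_j(0)$ and $p_j=\psi_j(0)/\Psi$. By $\kappa$-alignment these weights have bounded ratios, so (C) applies. Fix the resulting $g_j$ and $T_j$.

**Adjustable signals.** Each cluster has parameters
$$u\in U=\{u:\langle u,\mathbf 1\rangle=0,\ \|u\|\le n^{-3}\},\qquad w_j\in W_j=\{w:w_{T_j}=0,\ \|w\|\le n^{-10}\}.$$
They determine the vectors
$$a_{0,l}=\operatorname{sgn}(x_l)\sqrt{x_l^2+u_l},\qquad a_j=\sqrt E\,\frac{(a_0)_{T_j^c}+w_j}{\|(a_0)_{T_j^c}+w_j\|}. \tag{5}$$
These have norm $\sqrt E$. They are within $o(1)$ of their *ideal positions*, which are $x$ and $x_{T_j^c}/\beta$, respectively.

Under hypothesis $i$ the transmitter sends $ga_i$, with $g$ uniform on $G$. The receiver uses the MAP rule for these laws. Hence every $J_i$ is $G$-invariant. Lemmas 5.2–5.4 hold uniformly over the parameters of all the clusters.

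### 5.2 The Transmitter's Risk

Call the points $ga_i$ *atoms*. Call $ga_0$ and $ga_j$, for a hub and one of its satellites, *contacts* of each other. Thus the contacts of $a_0$ are $a_1,\dots,a_L$. Since $g_ja_j=a_j$, both $a_0$ and $g_ja_0$ are contacts of $a_j$.

**Lemma 5.2.** *The stabilizers of $a_0$ and $a_j$ in $G$ are $\{I\}$ and $\{I,g_j\}$. Contacts are at squared distance $d^2+O(1)$. Any other two distinct atoms of a cluster are at squared distance at least $d^2+\varepsilon E/2$.*

*Proof.* The claim about contacts follows from (5). For the other distances it suffices to consider ideal positions. If $g\notin\{I,g_j\}$, then (B) gives
$$e(\operatorname{supp}g\setminus T_j)=\tfrac12\big[e(\operatorname{supp}g)+e(\operatorname{supp}gg_j)-e(T_j)\big]\ge\varepsilon E/2-o(n).$$
Since $x$ has no zero coordinate, this also identifies the stabilizers. The squared distances are as follows.

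| Pair | Squared distance |
|---|---|
| $x$ and $gx$, with $g\ne I$ | $4e(\operatorname{supp}g)$ |
| $x$ and $gx_{T_j^c}/\beta$, with $g\notin\{I,g_j\}$ | $d^2+4e(\operatorname{supp}g\setminus T_j)/\beta$ |
| $x_{T_j^c}/\beta$ and $gx_{T_j^c}/\beta$, with $g\notin\{I,g_j\}$ | $4e(\operatorname{supp}g\setminus T_j)/\beta^2$ |
| $x_{T_j^c}/\beta$ and $gx_{T_k^c}/\beta$, with $j\ne k$ | at least $e(T_j\triangle T_k)/\beta^2$ |

Each is at least $2\varepsilon E-o(n)$, whereas $d^2\le9\varepsilon E/8$. ∎

The *weight* of an atom is its probability under the receiver's prior. It is $\pi_0/|G|$ for a hub and $2\pi_j/|G|$ for a satellite. Let $\tau(a,a')$ be the logarithm of the weight of $a$ divided by that of $a'$, so that $|\tau|\le\ln(2\kappa)$. Let $j(a')$ be the hypothesis to which $a'$ belongs. For $a=a_i$ define
$$\hat J_i(s)=\sum_{a'\text{ contact of }a}c_{j(a'),i}\;\mathcal Q\Big(\frac{\tau(a,a')-\langle s,a'-a\rangle}{\|a'-a\|}\Big). \tag{6}$$

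**Lemma 5.3.** *There are constants $\gamma,\eta>0$ such that the following hold on the ball $\|s-a_i\|\le\eta\sqrt n$. The function $\hat J_i$ is convex. The difference $J_i-\hat J_i$, its gradient and its Hessian have norm at most $e^{-d^2/8-2\gamma n}$.*

*Proof.* Let $a=a_i$, $\zeta=\min(b,\varepsilon P/32)$ and $\gamma=\zeta/8$. Say that an atom $a'\ne a$ *competes* at $y$ if $\langle y,a'-a\rangle>-\zeta n$. For any vector $m$, Chernoff's bound gives
$$\Pr\big(\langle a+N,m-a\rangle>-\zeta n\big)\le\exp\Big(\frac{\zeta n}2+\frac{\langle a,m-a\rangle}2+\frac{\|m-a\|^2}8\Big). \tag{7}$$
Let $\mathcal B$ be the set of $y$ at which one of the following occurs. The probabilities refer to $y=a+N$.

1. *An atom of another cluster competes.* Every atom is within $d+o(1)\le b\sqrt n$ of the corresponding image of its codeword. By (A), the probability is at most $e^{-bn}$.
2. *An atom $a'$ of the same cluster that is not a contact competes.* Take $m=a'$ in (7). For each such atom, the probability is at most $\exp(\zeta n/2-d^2/8-\varepsilon E/16)$.
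3. *Two contacts $a',a''$ compete.* Take $m=(a'+a'')/2$. Then $\|m-a\|^2=d^2-\|a'-a''\|^2/4+O(1)$, and $\|a'-a''\|^2\ge\varepsilon E$. For each pair, the probability is at most $\exp(\zeta n/2-d^2/8-\varepsilon E/32+O(1))$.
4. *A contact $a'$ has $|\langle y,a'-a\rangle-\tau(a,a')|\le e^{-\zeta n/2}$.* Bounding the Gaussian density gives $O(e^{-d^2/8-\zeta n/2})$ for each contact.

A cluster has $e^{o(n)}$ atoms, so $\Pr(a+N\in\mathcal B)\le e^{-d^2/8-3\gamma n}$.

All atoms have the same norm. The posterior probability of a hypothesis is therefore proportional to the sum, over its atoms $a'$, of the weight of $a'$ times $e^{\langle y,a'\rangle}$. In any one such sum, the non-competing atoms other than $a$ contribute at most $2\kappa|G|e^{-\zeta n}=o(e^{-\zeta n/2})$ times the term of $a$.

Outside $\mathcal B$ at most one atom competes, and it is a contact $a'$. The receiver then chooses $j(a')$ if $\langle y,a'-a\rangle>\tau(a,a')$, and chooses $i$ otherwise. If no atom competes, it chooses $i$. Hence
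$$J_i(s)-\hat J_i(s)=\mathbb E\,\chi(s+N)\qquad\text{with}\qquad|\chi|\le\kappa(L+2)\mathbf 1_{\mathcal B}.$$

The gradient and the Hessian insert the factors $N$ and $NN^T-I$ into this expectation. For fixed $\theta\in(0,1)$ and $\|v\|=O(\sqrt n)$, a Gaussian change of measure and Hölder's inequality give
$$\mathbb E\big[(1+\|N\|^2)\mathbf 1_{\mathcal B}(a+v+N)\big]\le n^{O(1)}e^{\|v\|^2/(2\theta)}\Pr(a+N\in\mathcal B)^{1-\theta}.$$
Choosing $\theta$ small, and then $\eta$ small, proves the error bounds.

If also $\eta\sqrt n\le d/4$, all the arguments of $\mathcal Q$ in (6) are positive on the ball. Since $\mathcal Q$ is convex on $(0,\infty)$, $\hat J_i$ is convex there. ∎

The next lemma excludes distant deviations, including signals that hedge between several atoms of the same hypothesis.

**Lemma 5.4.** *With $\eta$ as above, there is $\gamma'>0$ such that $J_i(s)\ge e^{-d^2/8+\gamma'n}$ whenever $\|s\|^2\le E$ and $\operatorname{dist}(s,Ga_i)\ge\eta\sqrt n$.*

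*Proof.* We shall find a constant $\sigma>0$, a point $y$, and an atom $a'$ of another hypothesis in the cluster, such that
$$\|y-s\|^2\le d^2/4-\sigma n,\qquad\langle y,a'\rangle\ge\max_g\langle y,ga_i\rangle+\sigma n. \tag{8}$$

To see that this suffices, let $\mathcal K$ be the set of vectors whose inner product with every atom of the cluster is at most $n^{3/4}$ in absolute value. It is symmetric, and $\Pr(N\in\mathcal K)\ge1/2$ because $\ln|G|$ is polylogarithmic. By (8), the receiver does not choose $i$ on $y+\mathcal K$. By symmetry,
$$\Pr(s+N\in y+\mathcal K)=e^{-\|y-s\|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal K}(N)\cosh\langle y-s,N\rangle\big]\ge\tfrac12e^{-\|y-s\|^2/2}.$$
Every error costs at least $1/\kappa$, so the lemma follows.

To prove (8) we may use ideal positions. Divide all vectors by $\sqrt E$, so that $d^2/4$ becomes $(\varepsilon+(1-\beta)^2)/4$. By $G$-invariance, assume that the ideal position of $a_i$ has the largest inner product with $s$ in its orbit. Call this inner product $\alpha$. Since $-I\in G$ and $s$ is far from the orbit, $0\le\alpha\le1-\eta_1$ for a constant $\eta_1>0$.

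1. *Satellite with set $T=T_j$.* Applying $g_j$ if necessary, assume $\langle s,x_T\rangle\ge0$. Take
   $$y=s-\frac{1-\beta}2\,s_{T^c}+\frac{1+\alpha}4\,x_T .$$
   Then $\|y-s\|^2\le(1-\beta)^2/4+\varepsilon(1+\alpha)^2/16$. The satellite's atoms vanish on $T$, so their largest inner product with $y$ is $(1+\beta)\alpha/2$. The hub exceeds this by
   $$\langle y,x\rangle-\frac{(1+\beta)\alpha}2\ \ge\ \frac{\varepsilon(1+\alpha)}4-\frac{\varepsilon\alpha}2=\frac{\varepsilon(1-\alpha)}4 .$$
   Both parts of (8) follow.

2. *Hub.* Apply (2) with $u_l=s_lx_l$, for which $\|u\|^2=O(1/n)$. It shows that $|\langle s,x_{T_j}\rangle-\varepsilon\alpha|\le n^{-1/4}$ outside a set of indices of $p$-mass $o(1)$.

   Apply (2) again with $u_l=s_l^2$, to get $\sum_jp_j\|s_{T_j}\|^2\le\varepsilon+o(1)$. By Markov's inequality, $\|s_{T_j}\|^2\le\varepsilon+(1-\beta)^2\eta_1/4$ on a set of $p$-mass bounded away from zero. Choose $T=T_j$ with both properties, and put
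   $$y=s-\tfrac12s_T+t\,x_{T^c},\qquad t=\frac{(1+\alpha)(1-\beta)}{4\beta}.$$
   Then
   $$\|y-s\|^2=\frac{\|s_T\|^2}4+t^2\beta^2\le\frac{\varepsilon+(1-\beta)^2}4-\frac{(1-\beta)^2\eta_1}{16}.$$

   Let $f(v)=\max_g\langle v,gx\rangle$, which is convex and subadditive. Put $m=f(s_{T^c}+tx_{T^c})$. Taking $g=I$ gives $m\ge\alpha-\langle s,x_T\rangle+t\beta^2$. Therefore
   $$f(s+tx_{T^c})\le\alpha+t\beta^2\le m+\langle s,x_T\rangle .$$
   The point $y$ is the midpoint of $s_{T^c}+tx_{T^c}$ and $s+tx_{T^c}$, so $f(y)\le m+\langle s,x_T\rangle/2$.

   The best atom of satellite $j$ has inner product $m/\beta$ with $y$. It exceeds $f(y)$ by at least
   $$\Big(\frac1\beta-1\Big)m-\frac{\langle s,x_T\rangle}2\ \ge\ \beta(1-\beta)(\alpha+t)-\frac{\varepsilon\alpha}2-o(1)=\frac{(1-\beta)^2(1-\alpha)}4-o(1).$$
   This proves (8). ∎

### 5.3 Equilibrium Solutions

*Proof of Theorem 5.1.* We first choose the parameters so that all the first-order conditions hold exactly. Differentiating (6) at $a=a_i$ gives
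$$-\nabla\hat J_i(a)=\sum_{a'\text{ contact of }a}\omega(a,a')(a-a'), \tag{9}$$
where
$$\omega(a,a')=\frac{c_{j(a'),i}}{\|a-a'\|}\,\varphi\Big(\frac{\|a-a'\|}2+\frac{\tau(a,a')}{\|a-a'\|}\Big)=e^{-d^2/8+O(\ln n)}.$$

**Step 1: satellites.** The two contacts of $a_j$ have the same coefficient $\omega_j$ in (9), and their midpoint is $(a_0)_{T_j^c}$. We can therefore define $\tilde w_j$ by
$$-\nabla J_j(a_j)=2\omega_j\big(a_j-(a_0)_{T_j^c}-\tilde w_j\big). \tag{10}$$
By Lemma 5.3, $\tilde w_j$ is exponentially small. Since $g_j$ preserves $J_j$ and fixes $a_j$, the gradient vanishes on $T_j$. Hence $\tilde w_j\in W_j$.

**Step 2: hubs.** Define $\Phi\in\mathbb R^n$ by
$$\Phi_l=-\frac{\partial_lJ_0(a_0)}{\Psi\,a_{0,l}}.$$
If $w_j=0$, then $a_j=(a_0)_{T_j^c}/\beta(\bar u_j)$ and $\|a_0-a_j\|=\Delta(\bar u_j)$. Coordinate $l$ of the $j$th term of (9) is then
$$a_{0,l}\,\psi_j(\bar u_j)\big(\beta(\bar u_j)-1+\mathbf 1_{\{l\in T_j\}}\big).$$
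Allowing $w_j\in W_j$ changes that term by a vector of norm $O(n^{-9})\psi_j(0)$. Together with Lemma 5.3, this gives
$$\Phi=\mu\mathbf 1+\frac1\Psi\sum_j\psi_j(\bar u_j)\mathbf 1_{T_j}+O(n^{-9})$$
for some scalar $\mu$, with the error measured in Euclidean norm.

For $u\in U$ we have $|\bar u_j|\le n^{-2}$. On this range $(\ln\psi_j)'=-1/(8\beta)+o(1)$, so $t\psi_j(t)\le\psi_j(0)(t-t^2/9)$. By (2) and (3), if $\|u\|=n^{-3}$ then
$$\langle\Phi,u\rangle\le\sum_jp_j\bar u_j-\frac19\sum_jp_j\bar u_j^2+O(n^{-12})\le n^{-9}-\frac{c_0}9n^{-7}+O(n^{-12})<0. \tag{11}$$

**Step 3: a fixed point.** On the product of the parameter sets of all the clusters, consider the map
$$u\mapsto\operatorname{proj}_U(u+\Phi),\qquad w_j\mapsto\tilde w_j .$$
Different hypotheses have disjoint sets of atoms, so their weighted likelihoods are distinct analytic functions. Ties therefore have measure zero, and the map is continuous by dominated convergence. Its domain is compact and convex, so Brouwer's theorem gives a fixed point.

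At the fixed point, $\langle\Phi,u'-u\rangle\le0$ for every $u'\in U$. Taking $u'=0$ and comparing with (11) shows that $u$ is in the relative interior of $U$. Hence $\Phi$ is a multiple of $\mathbf 1$, which means that $-\nabla J_0(a_0)=\lambda_0a_0$ for some $\lambda_0$. Taking the inner product with $a_0$ gives
$$\lambda_0E=\tfrac12\sum_j\omega(a_0,a_j)\|a_0-a_j\|^2+O\big(\sqrt n\,e^{-d^2/8-2\gamma n}\big).$$
For a satellite, (5), (10) and $\tilde w_j=w_j$ give $-\nabla J_j(a_j)=\lambda_ja_j$ with $\lambda_j=2\omega_j(1-\beta+o(1))$. Thus every hypothesis satisfies
$$\nabla J_i(a_i)+\lambda_ia_i=0,\qquad\lambda_i\ge e^{-d^2/8-\gamma n}. \tag{12}$$

**Step 4: global optimality.** By Lemma 5.3 and (12), the function $J_i(s)+\lambda_i\|s\|^2/2$ is convex on the ball $\|s-a_i\|\le\eta\sqrt n$ and stationary at $a_i$. For every feasible $s$ in this ball,
$$J_i(s)\ge J_i(a_i)+\tfrac12\lambda_i(E-\|s\|^2)\ge J_i(a_i).$$
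By invariance, the same holds near every point of $Ga_i$.

Also, $J_i(a_i)\le e^{-d^2/8+o(n)}$ by (6) and Lemma 5.3. Lemma 5.4 then shows that all remaining feasible signals are worse. So every atom of hypothesis $i$ minimizes $J_i$ over the whole feasible ball. The receiver uses a MAP rule, and hence the pair is a Nash equilibrium.

Finally, the error probability under $\mathcal H_i$ is at most $\kappa J_i(a_i)\le e^{-d^2/8+o(n)}$. We may take $\gamma_*=\varepsilon P/9$ and $k_*=h+1$. ∎

**Corollary 5.1.** *Fix $P>0$, $R>0$ and $\kappa\geq1$. Consider a sequence of $\kappa$-aligned games with $M=\lceil e^{nR}\rceil$ and peak constraint $E=nP$.*

1. *If the costs of each game lie outside its null set $\mathcal Z$, then $P_e\to1$ along every sequence of deterministic Nash equilibria.*
2. *If $R<\frac12\ln(1+P)$, there are randomized Nash equilibria with $P_e\to0$.*
3. *If $R>\frac12\ln(1+P)$, no sequence of policies has $P_e\to0$.*

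*Proof.* The first two statements follow from Corollary 4.1 and Theorem 5.1. The third is the classical converse for the Gaussian channel, since the receiver's priors are within a factor $\kappa$ of uniform. ∎

## 6. CONCLUDING REMARKS

For a minimum-error receiver in white Gaussian noise, the robustness of binary Nash equilibria does not extend to non-collinear signal sets. Almost every disagreement about error costs confines deterministic equilibria to a line. When the misalignment is bounded, polylogarithmically many private random bits restore every rate below capacity, without commitment or shared randomness.

The collapse concerns exact equilibria. In a $\kappa$-aligned game, a deterministic code with small maximal MAP error remains an approximate equilibrium, since the transmitter has little to gain.

Two questions remain open. The first is the least amount of randomness needed for a positive rate. The second is the extension to general receiver costs, where the decision regions need not be convex and the proof of Lemma 4.1 does not apply.
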